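# Exact Iteration Complexity and Tight Batch Size Bounds for Block-wise Normalized Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-batch training often normalizes the gradient separately in each of $S$ blocks. In their analysis of stochastic normalized gradient descent with momentum (SNGM), Zhao et al. argued that this slows down convergence, but they compared only upper bounds. We determine the true cost. On $L$-smooth functions with initial gap $\Delta$, every deterministic gradient method that is invariant to rescaling the gradients of each block needs $\lceil S(L\Delta/\epsilon^2-1/2)\rceil$ iterations in the worst case to reach an $\epsilon$-stationary point. For $S\ge4$, block-wise normalized gradient descent needs at most one iteration more. We also determine the error floor of SNGM, up to absolute constants, for every $S$ and every noise moment $p\in[2,\infty]$. With batch size $B$, the known floor of order $B^{-1/2}$ is tight under bounded variance. Under bounded noise it improves to $B^{-3/4}$ and no further.

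**Keywords:** non-convex problems, large-batch training, block-wise normalization, lower bounds, effective resistance

## 1 Introduction

Training a model usually means minimizing an empirical risk
$$F(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad w\in\mathbb R^d.$$
When the batch size $B$ is large, the mini-batch gradient is often normalized. SNGM [1] normalizes it as a whole, whereas LARS [2] and LAMB [3] normalize each layer separately. Zhao et al. [1] analyzed SNGM with any number $S$ of blocks. For fixed momentum and a tuned learning rate, their bound is
$$G_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|=O\Big(\rho\sqrt S\,\sqrt{\frac{L\Delta}T}+\rho\sqrt S\,\frac\sigma{\sqrt B}\Big).\tag{1}$$
Here $\sigma^2$ bounds the variance, and $\rho\in[S^{-1/2},1]$ measures how unevenly the gradients are spread over the blocks. This leaves open whether a better analysis, or a better rule for the layer-wise learning rates, could improve either term.

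For the first term, the general lower bound $\Omega(L\Delta/\epsilon^2)$ in [4] does not involve $S$. Exact constants are known for particular methods such as gradient descent [5, 6]. Recent works give lower bounds for signSGD in $\ell_1$ geometry [7] and for row-normalized variants of Muon [8]. The bound in [8] is the closest to ours. It grows linearly with a matrix dimension, but requires that the method move in a fixed direction when shown a constant gradient. The device of showing a constant gradient also appears in [9], and we use it too. Our task is to control arbitrary trajectories, which may treat blocks differently, branch, or restart.

For the second term, Hazan et al. [10] used rare large gradients to show that normalized SGD needs $B=\Omega(1/\epsilon)$. Further lower bounds appear in [11] and, for noise moments $p\le2$, in [12]. Safaryan and Richtárik [13] applied the Berry–Esseen theorem to the signs of individual coordinates. Applying momentum before normalization removes the error floor [14], but SNGM uses the opposite order.

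Our contributions are the following.

- We determine the iteration complexity of deterministic block-wise scale-free methods **to within one iteration**, for every $S\ge4$ and all block dimensions. The lower bound comes from Foster's theorem on electrical networks.
- We show that the factor $\rho\sqrt S$ in the first term of (1) is necessary for every such method and every value of $\rho$.
- We prove matching upper and lower bounds on the error floor of SNGM. With bounded noise and fixed $S$, the smallest batch size that guarantees $G_T\le\epsilon$ is $\Theta((\sigma/\epsilon)^{4/3})$.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $c,C$ denote positive absolute constants. Vectors are split into blocks as $g=(g^{(1)},\dots,g^{(S)})$. We write $\|g\|_{\rm b}=\sum_s\|g^{(s)}\|$ and $\mathrm{dir}(v)=v/\|v\|$, with $\mathrm{dir}(0)=0$. As in [1], $\rho=\sup_t\|g_t\|/\|g_t\|_{\rm b}$.

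A function is $L$-smooth if its gradient is $L$-Lipschitz. The class $\mathcal F(L,\Delta)$ consists of the $L$-smooth $F$ with $F(w_0)-\inf F\le\Delta$. A point $w$ is $\epsilon$-stationary if $\|\nabla F(w)\|\le\epsilon$.

Let $g_t$ be the average of $\nabla f_i(w_t)$ over $B$ independent uniform indices. Block-wise SNGM starts from $u_0=0$ and, for $\eta>0$ and $\beta\in[0,1)$, runs
$$n_t=\big(\mathrm{dir}(g_t^{(s)})\big)_{s=1}^S,\qquad u_{t+1}=\beta u_t+n_t,\qquad w_{t+1}=w_t-\eta u_{t+1}.\tag{2}$$
SNGM itself is the case $S=1$.

**Assumption 1** ($p$-th moment). Let $p\in[2,\infty]$. For every $w$, the random variable $\|\nabla f_i(w)-\nabla F(w)\|$ has $L^p$ norm at most $\sigma$.

The case $p=2$ is the assumption of [1], and $p=\infty$ is bounded noise.

**Definition 1** (Block-wise scale-free method). Such a method is a sequence of deterministic maps $w_{t+1}=\mathcal A_t(g_0,\dots,g_t)$ with the following property. For any $c_1,\dots,c_S>0$, replacing every $g_j^{(s)}$ by $c_sg_j^{(s)}$ leaves the output unchanged. The maps may depend on $w_0,L,\Delta,\epsilon$ and $T$.

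This is the block version of scale-freeness [15]. The method may use the whole gradient history, including ratios of magnitudes within a block. The class contains (2) with arbitrary schedules, LAMB, and both versions of LARS [2, 3] with any scale function. For $S=d$ it contains signSGD, AdaGrad and Adam. In these examples, stabilizing constants and weight decay are set to zero.

## 3 Relationship between Number of Blocks and Iteration Complexity

In this section gradients are exact, so the lower bound applies to every batch size. Put
$$N=\frac{L\Delta}{\epsilon^2}-\frac12.$$
We assume $N>0$, since otherwise $w_0$ is already $\epsilon$-stationary.

### 3.1 Lower Bound

For points $x_0,\dots,x_T$ and a vector $g$, define
$$\Gamma(g)=\max\sum_{l=1}^q\Big(\langle g,x_{i_{l-1}}-x_{i_l}\rangle-\frac14\|x_{i_{l-1}}-x_{i_l}\|^2\Big).$$
The maximum is over all paths $0=i_0,i_1,\dots,i_q$ of distinct indices, with $q\ge0$. It measures how far a smooth function must descend if its gradient equals $g$ at all these points. The first lemma follows from known interpolation theorems [5, 16], and Appendix A gives a direct proof.

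**Lemma 1.** There is a $1$-smooth $F$ with $\nabla F(x_t)=g$ for $t=0,\dots,T$ and $F(x_0)-\inf F\le\Gamma(g)+\|g\|^2/2$.

For a unit vector $v$, each step contributes at most $1$, so $\Gamma(v)\le T$. The key fact is that orthogonal directions must share this budget, even when their paths use the same points.

**Lemma 2.** For any points $x_0,\dots,x_T$ and any orthonormal $v_1,\dots,v_m$, we have $\sum_{j=1}^m\Gamma(v_j)\le T$.

Appendix B proves this lemma. A scale-free method cannot tell which block carries the gradient, so an adversary can choose the block that the method serves worst.

**Theorem 1.** Let $k\in\{1,\dots,S\}$ and $T<\lfloor S/k\rfloor N$. For all block dimensions and every block-wise scale-free method, there is $F\in\mathcal F(L,\Delta)$ such that
$$\|\nabla F(w_t)\|>\epsilon\qquad\text{for }t=0,\dots,T,$$
and $\rho\le k^{-1/2}$ along this run.

See Appendix C for the proof.

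**Remark 1.** Given $\rho_0\in[S^{-1/2},1]$, take $k=\lceil\rho_0^{-2}\rceil$. Then $\lfloor S/k\rfloor\ge\rho_0^2S/4$. So the first term of (1) has the right dependence on both $\rho$ and $S$.

### 3.2 Matching Upper Bound

The usual descent argument takes $\eta=\epsilon/(LS)$ and needs about $2SN$ iterations. With twice this learning rate and the potential $F-\frac\eta2\|\nabla F\|_{\rm b}$, the factor $2$ disappears.

**Theorem 2.** Run (2) with $\beta=0$ and exact gradients on $F\in\mathcal F(L,\Delta)$. One of $w_0,\dots,w_T$ is $\epsilon$-stationary in each of the following cases:

1. $S\ge4$, $\eta=2\epsilon/(LS)$ and $T\ge SN+1$;
2. $S=1$, $\eta=\epsilon/L$ and $T\ge4N/3$.

Appendix D contains the proof. Together with Theorem 1 for $k=1$, it gives our main result.

**Corollary 1.** Let $T^*$ be the least $T$ for which some block-wise scale-free method has an $\epsilon$-stationary point among $w_0,\dots,w_T$ for every $F\in\mathcal F(L,\Delta)$. If $S\ge4$, then
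$$\Big\lceil S\Big(\frac{L\Delta}{\epsilon^2}-\frac12\Big)\Big\rceil\le T^*\le\Big\lceil S\Big(\frac{L\Delta}{\epsilon^2}-\frac12\Big)\Big\rceil+1.$$

**Remark 2.** For $S\ge4$, momentum, trust ratios, warm-up and adaptive layer-wise learning rates together save at most one iteration in the worst case. As $\epsilon\to0$, every block-wise scale-free method is slower than global normalization by a factor of at least $3S/4$. This exceeds $1$ already for two blocks, which establishes the slowdown asserted in [1].

## 4 Convergence Analysis under Higher Moments

We now turn to the second term of (1). The analysis in [1] charges the full size of the noise. The next lemma shows that the additive loss depends only on the size of the individual summands, in any dimension.

**Lemma 3.** Let $X_1,\dots,X_B$ be independent centered random vectors. Put $Z=\sum_iX_i$ and $\nu^2=\mathbb E\|Z\|^2\in(0,\infty)$. Suppose that $r>0$ satisfies $\sum_i\mathbb E\|X_i\|^2\mathbf 1\{\|X_i\|>r\}\le r^2$. Then, for every $\mu$,
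$$\mathbb E\langle\mu,\mathrm{dir}(\mu+Z)\rangle\ge\frac{\|\mu\|^2}{3(\|\mu\|+\nu)}-Cr.$$

We prove this in Appendix E. Define
$$\tau=\frac\sigma{\sqrt B},\qquad R=\sigma\Big(\frac SB\Big)^{1-1/p},\qquad A=\frac{(1-\beta)\Delta}{\eta T}+\frac{(1+\beta)LS\eta}{2(1-\beta)^2}.$$

**Theorem 3.** Let $F\in\mathcal F(L,\Delta)$ satisfy Assumption 1. For all $\eta,\beta,B,T$, method (2) satisfies
$$G_T\le C\big(A+R+\sqrt{(A+R)\tau}\big).$$

Appendix F contains the proof. For fixed $\beta$, tuning $\eta$ gives $A=O(\sqrt{SL\Delta/T})$. The error floor is therefore $O(R+\sqrt{R\tau})$.

## 5 No Tuning Lowers the Error Floor

The geometric mean $\sqrt{R\tau}$ comes from two kinds of noise. Skewed noise can push the iterates up a total slope of order $R$ at constant speed. Diffuse noise slows their descent of a slope $\epsilon$ to speed $\epsilon/\tau$. The two effects balance when $\epsilon^2/\tau\approx R$. Our examples place the two kinds of noise in different blocks or, if $S=1$, in different regions.

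**Theorem 4.** Let $B\ge S$ and $L\Delta\ge\sigma^2$. The following instances exist, each with $F\in\mathcal F(L,\Delta)$, with $L$-smooth losses $f_i$, and satisfying Assumption 1.

1. If $S\ge2$, there is an instance with convex losses such that, for every $\eta$ and $\beta$, with probability at least $1/2$,
$$\inf_{t\ge0}\|\nabla F(w_t)\|\ge\frac{\max\{R,\sqrt{R\tau}\}}{300}\qquad\text{and}\qquad F(w_t)\to\infty.$$
2. If $S=1$, then for every $\eta$ and $\beta$ there is a one-dimensional instance with $G_T\ge c\sqrt{R\tau}$ for all $T$.

The constructions are in Appendix G. Since $R\le\tau$ when $S=1$, Theorems 3 and 4 match for every $S$.

**Corollary 2.** Let $B\ge S$ and $L\Delta\ge\sigma^2$. Taking the supremum over all block dimensions and all instances in $\mathcal F(L,\Delta)$ that satisfy Assumption 1,
$$\inf_{\eta,\beta,T}\ \sup\ G_T=\Theta\big(R+\sqrt{R\tau}\big).$$

**Table 1.** Orders of the error floor of (2) and of the least $B\ge S$ that guarantees $G_T\le\epsilon$, for $\epsilon\le c\sigma$.

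| Noise | Floor in (1), $\rho=1$ | True floor | Least batch size |
|---|---|---|---|
| $p=2$ | $\sigma\sqrt{S/B}$ | $\sigma\sqrt{S/B}$ | $S\sigma^2/\epsilon^2$ |
| $p=\infty$ | $\sigma\sqrt{S/B}$ | $\sigma S/B+\sigma\sqrt S/B^{3/4}$ | $S\sigma/\epsilon+S^{2/3}(\sigma/\epsilon)^{4/3}$ |

**Remark 3.** With $\mathcal C=TB$ gradient computations, the work in [1] obtains $G_T=O(\mathcal C^{-1/4})$ at $B=\sqrt{\mathcal C}$. Fix $S,L,\Delta$ and $\sigma>0$ with $L\Delta\ge\sigma^2$. Theorems 1, 3 and 4 show that (2) can guarantee this rate exactly when
$$\mathcal C^{p/(3p-2)}\lesssim B\lesssim\mathcal C^{1/2}.$$
Under bounded variance, the choice in [1] is the only possible order. Under bounded noise, the range extends down to $\mathcal C^{1/3}$.

## 6 Conclusion

Block-wise scale-freeness makes the iteration complexity proportional to the number of blocks. For $S\ge4$, the simplest method with this property is optimal to within one iteration. The noise term of SNGM improves under higher moments, and we have found its exact order. We do not determine the exact constant for $S\le3$, or whether the dependence on $S$ in the cross term $\sqrt{A\tau}$ is tight. Theorem 1 makes no claim about methods that use internal randomness or function values.

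## Appendix A Proof of Lemma 1

Let $D_j$ be the shortest-path distance from $0$ to $j$ when the edge $ij$ has length $\|x_i-x_j\|^2/4$. Put $a_j=\langle g,x_j-x_0\rangle+D_j$. Then $a_0=0$ and $\min_ja_j=-\Gamma(g)$. Define
$$Q_j(x)=a_j+\langle g,x-x_j\rangle+\tfrac12\|x-x_j\|^2+\tfrac12\|x\|^2,$$
and let $H$ be the largest convex function below all the $Q_j$. Writing $Q_j(x)=\|x-y_j\|^2+b_j$, we have
$$H(x)=\min_{\alpha\ge0,\ \sum_j\alpha_j=1}\Big(\Big\|x-\sum_j\alpha_jy_j\Big\|^2+\sum_j\alpha_jb_j\Big).$$
This is the Moreau envelope of a closed convex function, so it is convex and $2$-smooth. By cocoercivity of $\nabla H$, the function $F=H-\frac12\|\cdot\|^2$ is $1$-smooth.

The tangent plane of $Q_j$ at $x_j$ is $\ell_j(x)=Q_j(x)-\|x-x_j\|^2$. For every $i$,
$$Q_i(x)-\ell_j(x)=D_i-D_j+\tfrac12\|x-x_i\|^2+\tfrac12\|x-x_j\|^2\ge D_i-D_j+\tfrac14\|x_i-x_j\|^2\ge0.$$
Hence $\ell_j\le H\le Q_j$, which gives $F(x_j)=a_j$ and $\nabla F(x_j)=g$.

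Finally, every $Q_j$ lies above the convex function $-\Gamma(g)-\frac12\|g\|^2+\frac12\|x\|^2$, and so does $H$. Thus $F\ge-\Gamma(g)-\frac12\|g\|^2$. ∎

## Appendix B Proof of Lemma 2

In a finite connected multigraph with unit resistors, let $\mathrm{res}$ denote effective resistance. For a function $\varphi$ on the vertices, let $\mathcal E(\varphi)=\sum_{ab}(\varphi(a)-\varphi(b))^2$, where the sum is over edges with multiplicity. We use three classical facts [17, 18]:

- Dirichlet's principle: $(\varphi(a)-\varphi(b))^2\le\mathrm{res}(a,b)\,\mathcal E(\varphi)$ for all vertices $a,b$.
- Effective resistance satisfies the triangle inequality.
- Foster's theorem: $\sum_{ab}\mathrm{res}(a,b)$ equals the number of vertices minus one.

For each $j$, choose a path attaining $\Gamma(v_j)$, and let $t_j$ be its endpoint. Form the union of these paths, keeping a separate copy of an edge for each path that uses it. All paths start at $0$, so this multigraph is connected. It has at most $T+1$ vertices.

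Put $\varphi_j(i)=\langle v_j,x_i\rangle$. Bessel's inequality gives $\sum_j\mathcal E(\varphi_j)\le\sum_{ab}\|x_a-x_b\|^2$. Therefore
$$\begin{aligned}\sum_j\Gamma(v_j)&=\sum_j\big(\varphi_j(0)-\varphi_j(t_j)\big)-\frac14\sum_{ab}\|x_a-x_b\|^2\\&\le\sum_j\Big(\sqrt{\mathrm{res}(0,t_j)\,\mathcal E(\varphi_j)}-\frac14\mathcal E(\varphi_j)\Big)\le\sum_j\mathrm{res}(0,t_j).\end{aligned}$$
By the triangle inequality along each path, the last sum is at most $\sum_{ab}\mathrm{res}(a,b)$. By Foster's theorem, this is at most $T$. ∎

## Appendix C Proof of Theorem 1

Choose a unit vector $e_s$ in each block and put $e=\sum_se_s$. Feed the method the constant gradient $e$, obtaining $w_0,\dots,w_T$. Define $\Gamma$ using the points $x_t=Lw_t/\epsilon$.

Take $m=\lfloor S/k\rfloor$ disjoint sets $J_1,\dots,J_m$ of $k$ blocks each, and put $v_j=k^{-1/2}\sum_{s\in J_j}e_s$. These vectors are orthonormal, so Lemma 2 gives some $j$ with $\Gamma(v_j)\le T/m<N$. Since $\Gamma$ is continuous, for small $\delta>0$ the vector $g=v_j+\delta e$ satisfies
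$$\|g\|>1,\qquad\Gamma(g)+\|g\|^2/2\le L\Delta/\epsilon^2.$$

Let $\tilde F$ be the function from Lemma 1, and set $F(w)=(\epsilon^2/L)\tilde F(Lw/\epsilon)$. Then $F\in\mathcal F(L,\Delta)$ and $\nabla F(w_t)=\epsilon g$ for $t\le T$. Each block of $\epsilon g$ is a positive multiple of the corresponding block of $e$. By Definition 1 and induction, the method run on $F$ produces exactly $w_0,\dots,w_T$.

The largest block norm of $g$ occurs $k$ times. Hence $\|g\|^2\le\|g\|_{\rm b}\max_s\|g^{(s)}\|\le\|g\|_{\rm b}^2/k$, which gives the bound on $\rho$. ∎

## Appendix D Proof of Theorem 2

Rescale so that $L=\epsilon=1$, and suppose that $\|g_t\|>1$ for all $t\le T$. Smoothness gives $F(w_T)-\inf F\ge\|g_T\|^2/2>1/2$, so
$$F(w_0)-F(w_T)<N.\tag{3}$$
Every $1$-smooth function satisfies the following inequality [16]:
$$F(x)-F(y)\ge\tfrac12\langle\nabla F(x)+\nabla F(y),x-y\rangle-\tfrac14\|x-y\|^2+\tfrac14\|\nabla F(x)-\nabla F(y)\|^2.\tag{4}$$

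*Case 1.* Here $\eta=2/S\le1/2$. Put $V_t=F(w_t)-\frac\eta2\|g_t\|_{\rm b}$. Fix $t<T$, and write $a_s=\|g_t^{(s)}\|$, $b_s=\|g_{t+1}^{(s)}\|$ and $q_s=\langle n_t^{(s)},n_{t+1}^{(s)}\rangle\in[-1,1]$. Using (4), $\|n_t\|^2\le S$ and $1/4\ge\eta/2$, we get
$$V_t-V_{t+1}\ge\frac\eta2\sum_s\big[b_s(1+q_s)+a_s^2+b_s^2-2a_sb_sq_s\big]-\frac1S.$$

Let $\bar a_s=\min\{a_s,1\}$ and $\bar b_s=\min\{b_s,1\}$. We claim that each bracket is at least $\bar a_s^2+\bar b_s^2$. It is affine in $q_s$, so it suffices to check the endpoints. At $q_s=-1$ it equals $(a_s+b_s)^2$. At $q_s=1$ it equals
$$2b_s+(a_s-b_s)^2\ge2\bar b_s+(\bar a_s-\bar b_s)^2\ge\bar a_s^2+\bar b_s^2.$$

Both $\sum_s\bar a_s^2$ and $\sum_s\bar b_s^2$ are at least $1$, because $\|g_t\|,\|g_{t+1}\|>1$. Hence $V_t-V_{t+1}\ge\eta-1/S=1/S$. Summing over the first $T-1$ steps gives
$$F(w_0)-F(w_{T-1})\ge\frac{T-1}S+\frac\eta2\big(\|g_0\|_{\rm b}-\|g_{T-1}\|_{\rm b}\big).$$
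For the last step, the usual descent inequality and $S\eta^2/2=\eta$ give $F(w_{T-1})-F(w_T)\ge\eta\|g_{T-1}\|_{\rm b}-\eta$. Add the two bounds and use $\|g_0\|_{\rm b},\|g_{T-1}\|_{\rm b}\ge1$. This yields $F(w_0)-F(w_T)\ge(T-1)/S\ge N$, contradicting (3).

*Case 2.* Here $\eta=1$. With $a=\|g_t\|>1$, inequality (4) becomes
$$F(w_t)-F(w_{t+1})\ge a-\tfrac12+\tfrac14\|g_{t+1}-(a-1)n_t\|^2\ge a-\tfrac12+\tfrac14(2-a)_+^2\ge\tfrac34.$$
Summing over $t<T$ again contradicts (3). ∎

## Appendix E Proof of Lemma 3

*One dimension.* Let $Y=\sum_iY_i$ be a sum of independent centered real variables with variance $v^2>0$. Put
$$\delta=\sum_i\mathbb E\min\{Y_i^2/v^2,\ |Y_i|^3/v^3\}.$$
The Berry–Esseen theorem in the form of [19] states that $\sup_x|\mathbb P(Y\le vx)-\Phi(x)|\le C\delta$, where $\Phi$ is the standard normal distribution function. We claim that, for every real $m$,
$$m\,\mathbb E\,\mathrm{sgn}(m+Y)\ge\frac{m^2}{2(|m|+v)}-Cv\delta.\tag{5}$$
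For $|m|\le4v$, this follows from the Berry–Esseen bound and $2\Phi(x)-1\ge\frac12\min\{x,1\}$ for $x\ge0$. For $|m|>4v$, use $m\,\mathrm{sgn}(m+Y)\ge|m|-2|Y|$, whose expectation is at least $|m|/2$.

*Random projection.* Let $\zeta$ be an independent standard Gaussian vector. For every $y$,
$$\langle\mu,\mathrm{dir}(y)\rangle=\sqrt{\pi/2}\ \mathbb E_\zeta\big[\langle\zeta,\mu\rangle\,\mathrm{sgn}\langle\zeta,y\rangle\big].$$
Condition on $\zeta$ and apply (5) with $m=\langle\zeta,\mu\rangle$ and $Y_i=\langle\zeta,X_i\rangle$. Here $v^2=\zeta^\top\Sigma\zeta>0$ almost surely, where $\Sigma$ is the covariance of $Z$. By Cauchy–Schwarz,
$$\mathbb E_\zeta\frac{m^2}{|m|+v}\ge\frac{(\mathbb E_\zeta|m|)^2}{\mathbb E_\zeta(|m|+v)}\ge\frac2\pi\,\frac{\|\mu\|^2}{\|\mu\|+\nu}.$$
Since $1/\sqrt{2\pi}>1/3$, it remains to prove $\mathbb E_\zeta[v\delta]\le Cr$.

*The error term.* With expectations over the $X_i$ only,
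$$v\delta\le\frac1v\sum_i\mathbb E\,Y_i^2\mathbf 1\{\|X_i\|>r\}+\frac1{v^2}\sum_i\mathbb E|Y_i|^3\mathbf 1\{\|X_i\|\le r\}.$$
Call the first sum $b^2$. Then $b\le v$ and $\mathbb E_\zeta b^2\le r^2$, so the first term has mean at most $r$.

For the second term, write $v^{-2}=\frac12\int_0^\infty e^{-tv^2/2}\,dt$. Put $M_t=(I+t\Sigma)^{-1}\preceq I$ and $D(t)=(\det M_t)^{1/2}$. Multiplying the density of $\zeta$ by $e^{-tv^2/2}$ gives $D(t)$ times the density of $\mathcal N(0,M_t)$. So for $\|x\|\le r$,
$$\mathbb E_\zeta\big[e^{-tv^2/2}|\langle\zeta,x\rangle|^3\big]\le2D(t)(x^\top M_tx)^{3/2}\le2rD(t)\,x^\top M_tx.$$
The mean of the second term is therefore at most
$$r\int_0^\infty D(t)\,\mathrm{tr}(M_t\Sigma)\,dt=-2r\int_0^\infty D'(t)\,dt\le2r.\qquad∎$$

## Appendix F Proof of Theorem 3

We use the auxiliary sequence of [1]. Put $\gamma=\eta/(1-\beta)$ and $z_t=w_t-\beta\gamma u_t$. Since $\|u_t\|\le\sqrt S/(1-\beta)$,
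$$z_0=w_0,\qquad z_{t+1}=z_t-\gamma n_t,\qquad\|z_t-w_t\|\le\frac{\beta\eta\sqrt S}{(1-\beta)^2}.\tag{6}$$
Smoothness gives
$$F(z_{t+1})\le F(z_t)-\gamma\langle\nabla F(w_t),n_t\rangle+\gamma\frac{LS\beta\eta}{(1-\beta)^2}+\frac{LS\gamma^2}2.$$
Summing yields $\frac1T\sum_{t<T}\langle\nabla F(w_t),n_t\rangle\le A$.

Write $\mathbb E_t$ for expectation given the past. Let $\sigma_s$ be the $L^p$ norm of the single-sample noise in block $s$ at $w_t$. Since $p\ge2$, the vector $(\sigma_s)_s$ has $\ell_p$ norm at most $\sigma$. By Hölder's inequality, the numbers $r_s=\sigma_sB^{-1+1/p}$ sum to at most $R$.

Apply Lemma 3 in block $s$, with $X_i$ the noise of the $i$-th draw divided by $B$. Its hypothesis holds with $r=r_s$. This is immediate for $p=\infty$, and otherwise the sum in question is at most $r_s^{2-p}\sum_i\mathbb E\|X_i\|^p=r_s^2$. Also $\nu\le\tau$. A block with $\sigma_s=0$ satisfies the resulting bound trivially. Summing over blocks,
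$$\mathbb E_t\langle\nabla F(w_t),n_t\rangle\ge\tfrac13\psi(\|\nabla F(w_t)\|)-CR,\qquad\psi(x)=\frac{x^2}{x+\tau}.$$
The function $\psi$ is convex, so $\psi(G_T)\le3(A+CR)$. Finally, $\psi(x)\le y$ implies $x\le y+\sqrt{y\tau}$. ∎

## Appendix G Proof of Theorem 4

By rescaling, assume $L=\sigma=1$ and $\Delta\ge1$, so that $R,\tau\le1$. By translation, we may choose $w_0$. The skewed noise below follows the idea of [10].

### G.1 Two or More Blocks

Put $k=S-1$, $n=8B$ and
$$\epsilon=\frac{\max\{R,\sqrt{R\tau}\}}{300},\quad\omega=\min\{1,3\epsilon/\tau\},\quad\lambda=\frac{4\omega}k,\quad b=\frac14\Big(\frac BS\Big)^{1/p}.$$
In either case of the maximum, $\epsilon\omega\le R/300$. Hence
$$\epsilon\lambda\le\frac{8R}{300S}<\frac R{32S}=\frac bn.\tag{7}$$

The first block is $(x,v)\in\mathbb R\times\mathbb R^n$, and the others are scalars $y_1,\dots,y_k$. Let $\ell(w)=\lambda\sum_jy_j-x$ and $w_0=0$. Define $H$ by $H(-1)=0$ and $H'(a)=\min\{1,(1+a)_+\}$. The losses are
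$$f_i(w)=\epsilon H(\ell(w))+\frac12\Big(v_i-\frac1n\sum_{j=1}^nv_j\Big)+b\sum_{j=1}^k\Big(\mathbf 1\{i=j\}-\frac1n\Big)y_j.$$
They are convex, with smoothness constant at most $\epsilon(1+k\lambda^2)\le17\epsilon\le1$. Their mean is $F=\epsilon H\circ\ell$, with initial gap $\epsilon/2$. The noise has $L^p$ norm at most $\frac12+2b(k/n)^{1/p}\le1$.

If sample $i$ occurs $m_i$ times in a batch, the $v$-part of $g_t$ has squared norm
$$\frac14\Big(\sum_i\frac{m_i^2}{B^2}-\frac1n\Big)\ge\frac7{32B}\ge\frac{\tau^2}9.$$
So the $x$-coordinate of $n_t$ always has absolute value at most $\omega$. By (7), the $y_j$-coordinate of $n_t$ equals $-1$ whenever sample $j$ is absent from the batch. Let $K_t$ count the draws that fall in $\{1,\dots,k\}$. Then
$$-\ell(n_t)\ge\lambda(k-2K_t)-\omega=\omega(3-U_t),\qquad U_t=8K_t/k.$$

The $U_t$ are i.i.d., nonnegative and have mean $1$. Their running averages form a reverse martingale. By the maximal inequality, with probability at least $1/2$ all these averages are at most $2$. On that event, all partial sums of $-\ell(n_t)-\omega$ are nonnegative. Now
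$$\ell(w_t)=\sum_{j<t}\eta\,\frac{1-\beta^{t-j}}{1-\beta}\,\big(-\ell(n_j)\big).$$
The weights are at least $\eta$ and nonincreasing in $j$, so summation by parts gives $\ell(w_t)\ge\eta\omega t$. Thus $|\partial_xF(w_t)|=\epsilon$ for all $t$, and $F(w_t)\to\infty$.

### G.2 One Block

Put $\theta=\sqrt{R/\tau}\in[\tau,1]$, $\epsilon=\theta\tau/32=\sqrt{R\tau}/32$ and $\Lambda=\eta/(1-\beta)^2$.

On $16B$ equally likely samples, realize a uniform sign $\varsigma$ and an independent Bernoulli variable $\chi$ with mean $1/(8B)$. Set $\xi=\frac12B^{1/p}(\chi-\frac1{8B})$. Its $L^p$ norm is at most $1/2$, and $\mathbb E|\xi|\le R/8\le4\epsilon$. Bars denote batch averages. With probability at least $7/8$, we have $\bar\xi=-R/16=-2\theta\epsilon$.

The variable $B\bar\varsigma$ is symmetric, lies on a lattice of spacing $2$, and has atoms of mass at most $\min\{\tau,1/2\}$. Hence, for any $Y$ independent of it with $\mathbb E|Y|\le5\epsilon$,
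$$|\mathbb E\,\mathrm{sgn}(Y+\bar\varsigma/2)|\le\mathbb P(|\bar\varsigma|\le2|Y|)\le(2B\,\mathbb E|Y|+1)\tau\le2\theta.\tag{8}$$

The first two cases share one argument. Let $\Psi$ attain its maximum at $w_0$. With $z_t$ and $\gamma$ as in (6), put $d_t=\mathbb E_t[\Psi(z_{t+1})-\Psi(z_t)]/\gamma$. Then $\sum_{t<T}\mathbb Ed_t\le0$. Suppose that $|F'|=\epsilon$ on a set $U$, that $d_t\ge a>0$ when $w_t\notin U$, and that $d_t\ge-a'$ when $w_t\in U$. It follows that
$$G_T\ge\frac\epsilon T\sum_{t<T}\mathbb P(w_t\in U)\ge\frac{a\epsilon}{a+a'}.\tag{9}$$
If $\Lambda\le1$, then (6) places the segment from $z_t$ to $z_{t+1}$ within distance $1$ of $w_t$.

*Case 1: $\Lambda\le1$ and $\gamma\le64\theta$.* Let $P=9+9/\theta$, and let $[x]$ be the distance from $x$ to $P\mathbb Z$. The function $h_j(x)=\min\{1,(j+1-[x])_+\}$, for $j\le4$, has integral $2j+1$ over a period. Define
$$F'=\theta\epsilon(1-h_4)-\epsilon h_4,\qquad f_i'=F'+\xi_i+\tfrac12h_3\varsigma_i,\qquad\Psi'=1-\tfrac P3h_1.$$
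Both $F$ and $\Psi$ are periodic, and $F$ varies by at most $9\epsilon\le1$. The losses are $1$-smooth and satisfy Assumption 1. Start at a maximizer of $\Psi$, and let $U=\{x:[x]\le4\}$.

- If $[w_t]>4$, then $\Psi'=1$ on the segment, and $g_t<0$ with probability at least $7/8$. So $d_t\ge3/4$.
- If $3<[w_t]\le4$, then again $\Psi'=1$ on the segment, so $d_t\ge-1$.
- If $[w_t]\le3$, then (8) applies. Both $|\Psi'|$ and the Lipschitz constant of $\Psi'$ are at most $P/3\le6/\theta$. So $d_t\ge-\frac6\theta(2\theta+\gamma/2)\ge-204$.

By (9), $G_T\ge\epsilon/273$.

*Case 2: $\Lambda\le1$ and $\gamma>64\theta$.* Take
$$F'(x)=\epsilon\max\{-1,\min\{x,1\}\},\quad f_i'=F'+\varsigma_i/2,\quad\Psi(x)=-\cos(x/2),\quad w_0=2\pi.$$
The initial gap is at most $2\pi\epsilon\le1$. Everywhere, (8) applies and $\mathbb E_tn_t^2\ge1/2$. Also $|\Psi'|\le1/2$ and $|\Psi''|\le1/4$, while $\Psi''\ge1/8$ on $[-2,2]$.

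Let $U=\{x:|x|\ge1\}$. Outside $U$, Taylor's theorem gives $d_t\ge-\theta+\gamma/32\ge\gamma/64$. In $U$, it gives $d_t\ge-\theta-\gamma/8\ge-9\gamma/64$. By (9), $G_T\ge\epsilon/10$.

*Case 3: $\Lambda>1$.* We show that $G_T\ge c$ without noise, which suffices because $R\tau\le1$. We prescribe the signs $n_t$ and then build a function that produces them. Put $k=1/(8\sqrt\eta)$.

If $k<225$, then $\eta$ exceeds an absolute constant $\eta_0\in(0,1)$. Prescribe $n_t=-1$ for all $t$, so the iterates increase with gaps at least $\eta_0$. Fix a $1$-smooth $\varphi$ supported in $(-\eta_0/2,\eta_0/2)$ with $\varphi'(0)<0$. Then $F(x)=\sum_t\varphi(x-w_t)$ lies in $\mathcal F(1,1)$, produces these signs, and has $G_T=|\varphi'(0)|$.

Now let $k\ge225$ and put $v_t=-u_t$. Prescribe $n_t=-1$ until $v_t\ge2k$, then $n_t=1$ until $v_t\le k$, and keep alternating these phases. Since $1-\beta<\sqrt\eta=1/(8k)$, induction shows that $0<v_t\le3k$ for $t\ge1$. Each step raises $v_t$ by an amount in $[1/2,1]$ in the first kind of phase, and lowers it by an amount in $[1,3/2]$ in the second.

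Thus the iterates increase, with steps of length at most $3\eta k=3/(64k)$. Each phase has at most $5k$ steps, of which at least $2k/3$ have length at least $\eta k/2$. So each phase covers a distance between $1/192$ and $1/4$.

Cut the line midway between the last iterate of each phase and the first iterate of the next. Add one cut on the left so that $w_0$ is the midpoint of the first cell. All cells have length in $[1/200,1]$. Let $\phi$ map cell $j=0,1,\dots$ increasingly and affinely onto $[j,j+1]$, with $\phi=0$ to the left of all cells. Set
$$F=\alpha\cos(\pi\phi),\qquad\alpha=(200\pi)^{-2}.$$
The derivative vanishes at every cut, and $|F''|\le1$ inside the cells. So $F\in\mathcal F(1,1)$, and it produces the prescribed signs.

On the third quarter of each cell, $|F'|\ge\alpha$. That quarter has length at least $1/800$, so it contains at least $k/50$ iterates. In the first cell these are the initial iterates. Each cell contains at most $5k$ iterates, so at least a fraction $1/500$ of every initial segment of the run has $|F'|\ge\alpha$. Hence $G_T\ge\alpha/500$. ∎
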